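# Exact determination and minimax estimation of optimal quarantine duration without shape conditions

Claude

*Autonomous unpublished manuscript*

**Summary.** An individualized quarantine rule should minimize the average quarantine of uninfected people while releasing at most a fraction $\epsilon$ of infected people before symptoms appear. Wang and Wang proposed a density-ratio rule for unimodal incubation densities and small $\epsilon$. We determine exactly when that rule is optimal. The correct range is smaller than the one they state, and inside their range the rule can be worse than the optimum by an arbitrarily large factor. We give the solution for every incubation distribution and every $\epsilon$, with a stability inequality. We then drop the assumption that the distribution is known. We construct a rule from data whose expected escape probability is at most $\epsilon$ in finite samples, and whose excess duration attains the minimax rate, which we determine up to constants.

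## 1. Introduction

The length of a quarantine trades the risk of releasing an infected person against the days lost by people who were never infected. Farewell et al. (2005) chose one duration for everyone from the distribution of the incubation period. Wang and Wang (2021) let the duration depend on individual features and posed the choice as a constrained variational problem. Their main theorem says that the optimal rule releases a person when a certain density ratio last exceeds a threshold. It assumes a positive, continuous, unimodal incubation density, infection probabilities bounded away from 0 and 1, and a sufficiently small escape probability. They also show that a plug-in estimator converges to their rule.

Several other lines of work are close to this problem. Separable allocation problems are classically solved by maximizing a Lagrangian pointwise (Everett, 1963; Aumann and Perles, 1965; Stone, 1975), and S-shaped returns are known to produce discontinuous allocations (Bobtcheff et al., 2008). On the statistical side, Lei and Wasserman (2014) and Ohn (2026) obtain minimax rates for conditional highest-density prediction sets. They assume a density that is smooth in the response and satisfies two-sided margin conditions. Li (2026) treats marginal coverage under a known covariate shift and bounds excess length by the $L^1$ error of a density estimate. These prediction sets have unrestricted shape, whereas a quarantine is an interval starting at time zero. Xie et al. (2022) find minimax rates for a related unconstrained pricing problem with one covariate and a strongly concave objective.

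This paper improves the theorem of Wang and Wang in three steps. Theorem 1 solves their problem with no condition on the incubation distribution and no restriction on $\epsilon$. Its characterization of the solutions is an application of the classical multiplier principle. We add an inequality that controls every nearly optimal rule through the curve of optimal costs alone. Theorem 2 shows that the earlier theorem is false as stated and gives the necessary and sufficient condition for its conclusion.

Theorem 3 goes beyond the multiplier principle, which requires the distribution to be known. Suppose there are $d$ continuous features, the distribution has smoothness $\beta$ in them, and $2n$ infected cases have been recorded. Among procedures that respect the escape constraint, the smallest worst-case excess duration has order
$$
n^{-1/(2-\alpha+d/\beta)}+n^{-\rho/2},
$$
where $\alpha$ and $\rho$ describe the curvature of the cost curve. This is $n^{-\beta/(2\beta+d)}$ with no curvature assumption and $n^{-2\beta/(3\beta+2d)}$ under quadratic curvature. No unimodality or smoothness of the incubation density is needed. To our knowledge these rates are new even under the conditions of Wang and Wang.

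## 2. Optimal quarantine rule

Let $I$ indicate infection, and let $Y>0$ be the incubation period of an infected person. Subscripts 0 and 1 denote conditioning on $I$. The feature $X$ takes values in $\mathcal X\subset\{1,\dots,K\}\times\mathbb R^d$. It has densities $f_0$ and $f_1$ with respect to the product $\mu$ of counting and Lebesgue measure. When $d\ge1$, write $W=w(X)$ for its first continuous coordinate.

We take $f_0>0$ on $\mathcal X$. This loses nothing: people whose features make infection certain can be held until symptom onset at no cost, and removing them only rescales $\epsilon$. Let $F_1(\cdot\mid x)$ be the conditional distribution function of $Y$, and put
$$
r(x)=f_1(x)/f_0(x),\qquad G(t,x)=f_1(x)F_1(t\mid x).
$$

A rule is a measurable map $t:\mathcal X\to[0,\infty)$. A randomized rule may also depend on an independent uniform variable $U$. The average quarantine duration and the escape probability of a rule are
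$$
A(t)=\mathbb E_0\,t(X),\qquad e(t)=\mathbb P_1\{Y>t(X)\}=1-\mathbb E_0\{r(X)F_1(t(X)\mid X)\}.
$$
The problem is to attain
$$
V(\epsilon)=\inf\{A(t):e(t)\le\epsilon\}.\tag{1}
$$
We allow randomized rules in (1), so the cost curve $V$ is convex and nonincreasing.

**Remark 1.** Wang and Wang consider nonrandomized, strictly positive rules. Theorem 1 shows that randomization is unnecessary when $d\ge1$. Strict positivity does not change the infimum, since a small constant can be added to any rule.

### 2.1 Derivation of the optimal solution

For $c>0$ define
$$
M_c(x)=\operatorname*{arg\,max}_{t\ge0}\{r(x)F_1(t\mid x)-ct\}.\tag{2}
$$
The objective is upper semicontinuous, vanishes at zero, and is negative for $t>r(x)/c$. Hence $M_c(x)$ is nonempty and compact. Let $t_c^-(x)$ and $t_c^+(x)$ be its smallest and largest points.

**Theorem 1.** *Let the incubation distribution be arbitrary and let $0<\epsilon<1$.*

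*(a) There is $c_0>0$ such that*
$$
e(t^+_{c_0})\le\epsilon\le e(t^-_{c_0}).\tag{3}
$$

*(b) Fix any such $c_0$. A rule $t$ solves (1) if and only if $e(t)=\epsilon$ and $t(X)\in M_{c_0}(X)$ almost surely. There is a solution $t^*$ that takes only the values $t^\pm_{c_0}(x)$. It is nonrandomized if $d\ge1$, and randomizes in at most one category if $d=0$. If either inequality in (3) is an equality, the solution is almost surely unique.*

*(c) Put $\lambda=1/c_0$ and*
$$
R(t)=A(t)-V(\epsilon)+\lambda\{e(t)-\epsilon\},\qquad D(s)=V(\epsilon+s)-V(\epsilon)+\lambda s.
$$
*Then $D\ge0$, and every rule satisfies*
$$
R(t)\ge D(-s_+)+D(s_-),\tag{4}
$$
*where $s_+=\mathbb P_1\{t^*(X)<Y\le t(X)\}$ and $s_-=\mathbb P_1\{t(X)<Y\le t^*(X)\}$.*

The proof is in Appendix A. Geometrically, $t_c^+(x)$ is the last time at which the least concave majorant of $r(x)F_1(\cdot\mid x)$ has slope at least $c$. In the language of Myerson (1981), the density ratio must be ironed before it is thresholded. The reason is that a quarantine can reach the days on which onset is likely only by also paying for all earlier days.

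For a feasible rule, $R(t)$ is at most its excess duration. Inequality (4) therefore says that, wherever $V$ is curved, a nearly optimal rule detects nearly the same people as $t^*$.

To compare with Wang and Wang (2021), we recall their conditions.

- **(W1)** For each $x$, the density $f_1(\cdot\mid x)$ is positive and continuous on $(0,\infty)$. It is either strictly monotone, or strictly increasing and then strictly decreasing.
- **(W2)** $\mathbb P(I=1\mid X=x)$ is bounded away from 0 and 1, and $\inf_x\sup_y f_1(y\mid x)>0$.

With $\sup\emptyset=0$, their rule and their largest admissible threshold are
$$
t_c^{\rm W}(x)=\sup\{y>0:r(x)f_1(y\mid x)\ge c\},\qquad c^*=\inf_x\sup_y r(x)f_1(y\mid x).
$$
Their Theorem 1 asserts that if $\epsilon\le e(t^{\rm W}_{c^*})$, then the rule $t^{\rm W}_c$ with $c\le c^*$ and $e(t_c^{\rm W})=\epsilon$ is the unique solution. The correct limit uses the largest average of the density ratio over an initial interval, in place of its peak:
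$$
b(x)=\sup_{y>0}\frac{r(x)F_1(y\mid x)}{y},\qquad c^\dagger=\operatorname*{ess\,inf}_x b(x).
$$

**Theorem 2.** *Assume (W1) and (W2). Let $0<c\le c^*$ and suppose $\epsilon=e(t_c^{\rm W})<1$.*

*(a) If $c\le c^\dagger$, then $t_c^{\rm W}$ is the unique solution of (1).*

*(b) If $c>c^\dagger$, then $A(t_c^{\rm W})>V(\epsilon)$.*

*(c) For each fixed $\epsilon\in(0,1)$, the ratio $A(t_c^{\rm W})/V(\epsilon)$ is unbounded over models satisfying these assumptions. This remains true if (1) is restricted to nonrandomized, strictly positive rules.*

Parts (a) and (b) are proved in Appendix A, and part (c) in Section 3.2.

### 2.2 Estimation

Now let $\mathcal X=\{1,\dots,K\}\times[0,1]^d$ with $d\ge1$. We observe independent pairs $(X_i,Y_i)$, $i\le2n$, from infected people. Independently, we observe features $X_1^0,\dots,X_m^0$ from $m\ge n$ uninfected people. Write $\mathbf E$ and $\mathbf P$ for expectation and probability over these data.

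Fix $\beta>0$, $L\ge1$, $\alpha\in[0,1/2]$ and $\rho\in[1,2]$, and let $\ell$ be the largest integer below $\beta$. The Hölder ball $\mathcal H(\beta,L)$ consists of the functions which, in each category, have derivatives of orders $0,\dots,\ell$ bounded by $L$, those of order $\ell$ being $(\beta-\ell)$-Hölder with constant $L$.

**Condition 1.** $\mathbb E_1Y^2\le L$ and $f_0\ge1/L$. The functions $f_0$ and $G(t,\cdot)$, $t\ge0$, belong to $\mathcal H(\beta,L)$. If $\alpha\beta>1$, each $G(\cdot,x)$ is also $L$-Lipschitz.

**Condition 2.** For some $c_0$ satisfying (3),
$$
|s|\le L\,D(s)^\alpha\quad(-\epsilon\le s\le1-\epsilon),\qquad D(s)\le L|s|^\rho\quad(-\epsilon/2\le s\le1-\epsilon).
$$

Let $\mathcal P$ be the class of distributions satisfying both conditions. The last clause of Condition 1 is void when $\beta\le2$ or $\alpha=0$, and $Y$ may then have atoms.

Condition 2 concerns only the cost curve. For $(\alpha,\rho)=(0,1)$, with $D^0=1$, it holds automatically for large $L$, because $V$ is Lipschitz on $[\epsilon/2,1]$. For $(\alpha,\rho)=(1/2,2)$ it holds for large $L$ whenever $V''(\epsilon)$ exists and is positive. Through (4), its first inequality plays the role of the margin condition of Mammen and Tsybakov (1999). An exponent $\alpha>1/2$ could hold only for a null set of levels $\epsilon$, since a convex function is twice differentiable almost everywhere.

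The estimator is built in three steps.

*Step 1: smooth in the features.* Put
$$
\delta=n^{-1/(2-\alpha+d/\beta)},\qquad h=1/\lceil\delta^{-1/\beta}\rceil.
$$
Divide each category into cubic cells of side $h$. Let $\Pi(x,x')$ be the kernel of the orthogonal projection in $L^2(\mu)$ onto functions that are polynomials of degree at most $\ell$ on every cell. Define
$$
\widehat G(t,x)=\frac1n\sum_{i=1}^n\Pi(x,X_i)1\{Y_i\le t\},\qquad
\widehat f_0(x)=\max\Big\{\frac1L,\ \frac1m\sum_{j=1}^m\Pi(x,X_j^0)\Big\}.
$$

*Step 2: iron.* Let $\widehat g(y\mid x)$ be the left slope at $y>0$ of the least concave majorant of $\widehat G(\cdot,x)/\widehat f_0(x)$ on $[0,\infty)$. This majorant is nondecreasing, piecewise linear and eventually constant, with vertices among $0,Y_1,\dots,Y_n$. For $c>0$ there are therefore vertices $\widehat t_c^{\,\pm}(x)$ such that
$$
\{y:\widehat g(y\mid x)\ge c\}=(0,\widehat t_c^{\,+}(x)],\qquad \{y:\widehat g(y\mid x)>c\}=(0,\widehat t_c^{\,-}(x)].\tag{5}
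$$
Both maximize $\widehat G(t,x)-ct\widehat f_0(x)$ over $t\ge0$.

*Step 3: calibrate.* Let $J=\lfloor(n+1)\epsilon\rfloor$, and assume $J\ge1$. Let $(\widehat c,\widehat w)$ be the $J$th smallest, in lexicographic order, of the pairs $(\widehat g(Y_i\mid X_i),W_i)$, $n<i\le2n$. If $\widehat c>0$, set
$$
\widehat t(x)=\begin{cases}\widehat t^{\,-}_{\widehat c}(x),&w(x)<\widehat w,\\ \widehat t^{\,+}_{\widehat c}(x),&w(x)\ge\widehat w.\end{cases}
$$
If $\widehat c=0$, set $\widehat t\equiv Y_{\max}=\max_{i\le2n}Y_i$.

Step 2 is a conditional form of the estimator of Grenander (1956). Ignatiadis et al. (2016) combine stratified Grenander estimators with a common constraint in multiple testing. Step 3 is the order-statistic calibration of Wilks (1941), also used in conformal prediction (Vovk et al., 2005) and Neyman–Pearson classification (Tong et al., 2018).

**Theorem 3.** *(a) For every distribution, $e(\widehat t)$ is stochastically at most a ${\rm Beta}(J,n+1-J)$ variable. In particular, $\mathbf E\,e(\widehat t)\le\epsilon$.*

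*(b) There is $C<\infty$ such that, for all large $n$,*
$$
\sup_{\mathcal P}\{\mathbf EA(\widehat t)-V(\epsilon)\}\le C\{n^{-1/(2-\alpha+d/\beta)}+n^{-\rho/2}\}.
$$

*(c) Let $L$ be sufficiently large. There is $a>0$ such that, for all large $n$ and every $m$, any procedure $\widetilde t$ with $\mathbf E\,e(\widetilde t)\le\epsilon$ throughout $\mathcal P$ satisfies*
$$
\sup_{\mathcal P}\{\mathbf EA(\widetilde t)-V(\epsilon)\}\ge a\{n^{-1/(2-\alpha+d/\beta)}+n^{-\rho/2}\}.
$$
*The same holds when $\mathcal P$ is restricted to distributions satisfying (W1), (W2) and $\epsilon\le e(t^{\rm W}_{c^*})$.*

*The constants depend only on $\epsilon,\alpha,\beta,\rho,L,K$ and $d$.*

The proof is in Appendices B and C. The first term of the rate is the cost of learning how duration should vary with the features. The second is the cost of meeting the escape constraint. By the last assertion of (c), assuming the conditions of Wang and Wang would not improve the rate.

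## 3. Examples

### 3.1 Weibull incubation periods

Let $Y$ given $X=x$ be Weibull with shape $k>1$ and scale $\sigma(x)$, and let $r/\sigma$ be positive and continuous on a compact interval $\mathcal X$. Both $b(x)$ and the peak of the density ratio are constant multiples of $r(x)/\sigma(x)$. Hence
$$
\frac{c^\dagger}{c^*}=\frac{\max_y\{1-\exp(-y^k)\}/y}{\max_y ky^{k-1}\exp(-y^k)}<1.
$$
For $k=3/2$ the numerator is attained where $u=y^k$ solves $\exp(u)=1+3u/2$. This gives $u\approx0.763$ and $c^\dagger/c^*\approx0.858$.

Scenarios 1 and 2 of Wang and Wang (2021) have this form. In both, their theorem fails exactly on the nonempty range $e(t^{\rm W}_{c^\dagger})<\epsilon\le e(t^{\rm W}_{c^*})$. We do not claim that the particular levels used in their simulations lie in this range. Their Scenario 4 is a Weibull mixture for which they give no theoretical optimum; Theorem 1 supplies it.

### 3.2 An unbounded loss

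We prove Theorem 2(c). Fix $\epsilon$, put $p=\epsilon(1-\epsilon)$, and let $\eta>0$ be small. Take two categories with $\mathbb P_1(X=1)=p$ and $\mathbb P_0(X=1)=1-\eta$. In category 2 let $Y$ be standard exponential. In category 1 let it be Weibull with scale 1 and shape $k\ge\max\{2,3r(2)/r(1)\}$.

Conditions (W1) and (W2) hold. The Weibull density at 1 exceeds $k/3$, so $c^*=r(2)$ and $t^{\rm W}_{c^*}(2)=0$. Therefore $e(t^{\rm W}_{c^*})\ge1-p\ge\epsilon$, and by continuity $e(t_c^{\rm W})=\epsilon$ for some $c\le c^*$. This rule holds category 1 at least until the mode $(1-1/k)^{1/k}\ge1/2$. Hence $A(t_c^{\rm W})\ge(1-\eta)/2$.

The positive rule $t(1)=\eta$, $t(2)=2\log(1/\epsilon)$ has
$$
e(t)\le p+\epsilon^2=\epsilon,\qquad A(t)\le\eta\{1+2\log(1/\epsilon)\}.
$$
Letting $\eta\to0$ proves the claim. ∎

### 3.3 Data recorded in days

Suppose only $\lceil Y\rceil$ is recorded and durations must be whole days. For integer $t$, the events $Y\le t$ and $\lceil Y\rceil\le t$ coincide. When Theorem 1 is applied to $\lceil Y\rceil$, the sets $M_c(x)$ contain only integers, so it gives the best whole-day rule without rounding. The estimator $\widehat t$ is also integer valued. Theorem 3(a) applies to it, and so does Theorem 3(b) under Conditions 1 and 2 with $\alpha\beta\le1$.

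## 4. Discussion

Ironing the density ratio repairs the rule of Wang and Wang and removes their shape conditions. It also allows the rule to be estimated without choosing a bandwidth in time.

Three questions are left open. When all features are categorical and both inequalities in (3) are strict, our solution may randomize in one category, and we do not determine the best nonrandomized rule. The estimator is tuned using $\alpha$, $\beta$ and $L$, although its escape guarantee holds for any choice of them; we have not studied adaptive tuning. Finally, we do not know whether the Lipschitz clause of Condition 1 is necessary when $\alpha\beta>1$.

## References

Aumann, R. J. and Perles, M. (1965). A variational problem arising in economics. *Journal of Mathematical Analysis and Applications* **11**, 488–503.

Bobtcheff, C., Gollier, C., and Zeckhauser, R. (2008). Resource allocation when projects have ranges of increasing returns. *Journal of Risk and Uncertainty* **37**, 1–33.

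Everett, H. (1963). Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. *Operations Research* **11**, 399–417.

Farewell, V. T., Herzberg, A. M., James, K. W., Ho, L. M., and Leung, G. M. (2005). SARS incubation and quarantine times: when is an exposed individual known to be disease free? *Statistics in Medicine* **24**, 3431–3445.

Grenander, U. (1956). On the theory of mortality measurement, II. *Skandinavisk Aktuarietidskrift* **39**, 125–153.

Ignatiadis, N., Klaus, B., Zaugg, J. B., and Huber, W. (2016). Data-driven hypothesis weighting increases detection power in genome-scale multiple testing. *Nature Methods* **13**, 577–580.

Lei, J. and Wasserman, L. (2014). Distribution-free prediction bands for non-parametric regression. *Journal of the Royal Statistical Society B* **76**, 71–96.

Li, Z. (2026). Finite-sample optimal conformal prediction sets under covariate shift. arXiv:2610.37866.

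Mammen, E. and Tsybakov, A. B. (1999). Smooth discrimination analysis. *Annals of Statistics* **27**, 1808–1829.

Myerson, R. B. (1981). Optimal auction design. *Mathematics of Operations Research* **6**, 58–73.

Ohn, I. (2026). Coverage and shape of conformal highest-density sets: a minimax theory. arXiv:2611.11909.

Stone, L. D. (1975). *Theory of Optimal Search*. Academic Press.

Tong, X., Feng, Y., and Li, J. J. (2018). Neyman–Pearson classification algorithms and NP receiver operating characteristics. *Science Advances* **4**, eaao1659.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vovk, V., Gammerman, A., and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

Wang, R. and Wang, Q. (2021). Determination and estimation of optimal quarantine duration for infectious diseases with application to data analysis of COVID-19. *Biometrics*; arXiv:2006.05002.

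Wilks, S. S. (1941). Determination of sample sizes for setting tolerance limits. *Annals of Mathematical Statistics* **12**, 91–96.

Xie, H., Zhu, Y., and Shishkin, D. (2022). On the limitations of data-based price discrimination. arXiv:2204.12723.

## Appendix A. The optimal solution

### Proof of Theorem 1

The functions $t_c^\pm$ are measurable. Indeed, $t_c^-(x)\le u$ exactly when the supremum in (2) equals the supremum over $[0,u]$, and $t_c^+(x)\ge u$ exactly when it equals the supremum over $[u,\infty)$. By right continuity these suprema can be taken over countable sets.

(a) Let $c<c'$, $t\in M_c(x)$ and $t'\in M_{c'}(x)$. Adding the two optimality inequalities gives $(c'-c)(t-t')\ge0$. Thus $t^+_{c'}\le t^-_c$.

Let $\Phi_c(x)$ be the maximum in (2). It is finite and convex in $c>0$, hence continuous. As $c'$ tends to $c$ from either side, $t^+_{c'}(x)$ has a monotone limit $t_\infty$, and
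$$
r(x)F_1(t_{c'}^+(x)\mid x)=\Phi_{c'}(x)+c't^+_{c'}(x)\longrightarrow\Phi_c(x)+ct_\infty.
$$
Upper semicontinuity shows that $t_\infty\in M_c(x)$, so this limit equals $r(x)F_1(t_\infty\mid x)$. By monotonicity, $t_\infty=t_c^+(x)$ if $c'\uparrow c$, and $t_\infty=t_c^-(x)$ if $c'\downarrow c$. Dominated convergence now shows that the nondecreasing function $c\mapsto e(t_c^+)$ is left continuous, with right limit $e(t_c^-)$.

As $c\downarrow0$, we have $rF_1(t_c^+\mid\cdot)\ge\Phi_c\to r$, so $e(t_c^+)\to0$. As $c\to\infty$, we have $t_c^+\le r/c\to0$, so $e(t_c^+)\to1$. Therefore $c_0=\sup\{c:e(t_c^+)\le\epsilon\}$ satisfies (3).

(b) If $d\ge1$, use $t^-_{c_0}$ on $\{W<u\}$ and $t^+_{c_0}$ elsewhere. The escape probability is continuous in $u\in[-\infty,\infty]$, because $W$ has no atoms. By (3), some $u$ gives a rule $t^*$ with $e(t^*)=\epsilon$. If $d=0$, do the same with $X+U$ in place of $W$.

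Since $t^*\le\lambda r$, the cost $A(t^*)$ is finite. For every rule,
$$
A(t)-A(t^*)+\lambda\{e(t)-\epsilon\}
=\lambda\,\mathbb E_0\big[\Phi_{c_0}(X)-r(X)F_1(t(X)\mid X)+c_0t(X)\big].\tag{6}
$$
The integrand is nonnegative and vanishes exactly when $t(X)\in M_{c_0}(X)$. This proves that $t^*$ is optimal and gives the characterization. All solutions lie between $t^-_{c_0}$ and $t^+_{c_0}$ and have the same finite mean. If one of these two rules is itself a solution, every solution must equal it.

(c) The left side of (6) is $R(t)$, so $R\ge0$. Taking the infimum of $A(t)$ over $e(t)\le\epsilon+s$ gives $D(s)\ge0$. The integrand in (6) vanishes at $t^*$, so
$$
R(t)=R(t\vee t^*)+R(t\wedge t^*).
$$
These two rules have escape probabilities $\epsilon-s_+$ and $\epsilon+s_-$. Applying $A(t')\ge V(e(t'))$ to each gives (4). ∎

### Proof of Theorem 2(a) and (b)

Fix $x$. By (W1) and integrability, the density increases strictly up to some $y_0\ge0$ and then decreases strictly to zero. In particular $t^{\rm W}_c(x)$ is finite and $\epsilon>0$.

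A positive point $t$ of $M_c(x)$ satisfies $r(x)f_1(t\mid x)=c$. It cannot lie in $(0,y_0]$, since the objective would then be strictly decreasing to its left. Hence $M_c(x)\subset\{0,t_c^{\rm W}(x)\}$. We claim that
$$
t_c^{\rm W}(x)\in M_c(x)\iff b(x)\ge c.\tag{7}
$$

If $y_0=0$, the objective is concave and is maximized at $t_c^{\rm W}(x)$. Also $b(x)=\sup_y r(x)f_1(y\mid x)\ge c^*\ge c$, so both sides of (7) hold.

If $y_0>0$, then $t_c^{\rm W}(x)\ge y_0>0$. The function $F_1(y\mid x)/y$ increases on $(0,y_0]$ and vanishes at infinity, so the supremum defining $b(x)$ is attained. Thus $b(x)\ge c$ exactly when the objective is nonnegative at some positive point, that is, when $M_c(x)$ contains a positive point. This proves (7).

If $c\le c^\dagger$, then $t_c^{\rm W}=t_c^+$ almost surely, and Theorem 1(b) gives (a).

Conversely, suppose $t_c^{\rm W}$ is optimal. Then $t_c^{\rm W}(X)\in M_{c_0}(X)$ almost surely. Since $\epsilon<1$, the rule is positive with positive probability, and there
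$$
c_0=r(X)f_1(t_c^{\rm W}(X)\mid X)=c.
$$
By (7), $b(X)\ge c$ almost surely, so $c\le c^\dagger$. This proves (b). ∎

## Appendix B. Proof of Theorem 3(a) and (b)

### B.1 The escape probability

Condition on the data used in Step 1. Order the scores
$$
S(x,y)=\big(\widehat g(y\mid x),\ -y\,1\{\widehat g(y\mid x)=0\},\ w(x)\big)
$$
lexicographically, and put $H(s)=\mathbb P_1\{S(X,Y)\prec s\}$. Independent scores are almost surely distinct, because $W$ has no atoms. By symmetry, $\mathbb E_1H(S)^k=1/(k+1)$ for all integers $k\ge1$, so $H(S)$ is uniform.

Let $S_{(J)}$ be the $J$th smallest calibration score. Since $H$ is monotone,
$$
B=H(S_{(J)})\sim{\rm Beta}(J,n+1-J).
$$
If $\widehat c>0$, then (5) shows that $y>\widehat t(x)$ exactly when $S(x,y)\prec S_{(J)}$. Hence $e(\widehat t)=B$. If $\widehat c=0$, then $y>Y_{\max}$ implies $S(x,y)\prec S_{(J)}$, so $e(\widehat t)\le B$. This proves (a). We also record that
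$$
0\le\epsilon-\mathbf EB\le1/n,\qquad \mathbf E(B-\epsilon)^2\le2/n.\tag{8}
$$

### B.2 Preliminary bounds

From now on the distribution belongs to $\mathcal P$, $n$ is large, and $C$ may change from line to line. Put
$$
N=nh^d\asymp\delta^{\alpha-2},\qquad\tau=\delta^{1-\alpha}.
$$
By $D(-\epsilon/2)\ge0$ and Markov's inequality, $\lambda\epsilon/2\le V(\epsilon/2)\le(2L/\epsilon)^{1/2}$. Thus $\lambda\le C$.

The kernel $\Pi$ vanishes unless its arguments share a cell, is bounded by $Ch^{-d}$, and reproduces polynomials of degree $\ell$. Let $\zeta=|\widehat f_0-f_0|$, and note that truncation at $1/L$ can only reduce this error. Taylor's theorem and a variance calculation give
$$
|\mathbf E\widehat G(t,x)-G(t,x)|\le C\delta,\qquad \mathbf E\zeta(x)^2\le C(\delta^2+N^{-1})\le C\tau\delta.\tag{9}
$$

Write $\nu_x(t)=\widehat G(t,x)-\mathbf E\widehat G(t,x)$. For an interval $\Lambda$, let $G(\Lambda,x)$ be the mass assigned to it by $G(\cdot,x)$.

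**Lemma 1.** *Suppose $u\ge1/N$ and $G(\Lambda,x')\le u$ for all $x'$ in the cell of $x$. Then*
$$
\mathbf E\sup_{(s,t]\subset\Lambda}|\nu_x(t)-\nu_x(s)|^4\le C(u/N)^2.
$$

*Proof.* Put $\pi_i=\Pi(x,X_i)1\{Y_i\in\Lambda\}$. Then $\mathbf E\pi_i^2\le Cuh^{-d}$ and $\mathbf E\pi_i^4\le Cuh^{-3d}$. Symmetrize with independent signs, condition on the data, and sort the observations by $Y_i$. Each sum over an interval is then a difference of two partial sums. By the Doob and Khintchine inequalities, the required expectation is at most
$$
Cn^{-4}\,\mathbf E\Big(\sum_i\pi_i^2\Big)^2\le C\{(u/N)^2+u/N^3\}\le C(u/N)^2.\qquad∎
$$

Let $\xi=\int\sup_t|\widehat G(t,x)-G(t,x)|\,d\mu(x)$ and
$$
\Omega=\{\xi\le\epsilon/16,\ \ \|\zeta\|_\infty\le1/(4L),\ \ B\ge\epsilon/2\}.
$$
Each requirement fails with very small probability.

- Lemma 1 with $\Lambda=(0,\infty)$ and $u=L$, together with (9), gives $\mathbf E\xi\le C(\delta+N^{-1/2})$. Changing one observation changes $\xi$ by at most $C/n$. The bounded differences inequality gives failure probability at most $\exp(-n/C)$.
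- Apply Bernstein's inequality to each of the $Ch^{-d}$ projection coefficients of $\widehat f_0$. The second requirement fails with probability at most $Ch^{-d}\exp(-N/C)$.
- We have $\mathbf P(B<\epsilon/2)=\Pr\{{\rm Bin}(n,\epsilon/2)\ge J\}\le\exp(-n/C)$.

Since $N$ grows as a power of $n$,
$$
\mathbf P(\Omega^c)\le Cn^{-3}.\tag{10}
$$

Next we bound $\widehat c$ from below. Put $T_0=(8L/\epsilon)^{1/2}$ and $c_1=\epsilon/(16T_0)$, so that $\mathbb P_1(Y>T_0)\le\epsilon/8$. The maximizing property of $\widehat t^{\,+}_{c_1}$ gives
$$
\widehat G(\widehat t^{\,+}_{c_1}(x),x)\ge\widehat G(T_0,x)-c_1T_0\widehat f_0(x).
$$
On $\Omega$ we have $\widehat f_0\le2f_0$, so integration yields
$$
e(\widehat t^{\,+}_{c_1})\le\epsilon/8+2\xi+2c_1T_0\le3\epsilon/8.
$$
If $\widehat c<c_1$, then $B\le\mathbb P_1\{\widehat g(Y\mid X)<c_1\}=e(\widehat t^{\,+}_{c_1})$, which contradicts $B\ge\epsilon/2$. Consequently,
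$$
\widehat c\ge c_1\quad\text{and}\quad e(\widehat t)=B\qquad\text{on }\Omega.\tag{11}
$$

### B.3 An error bound over all rules

Let $t^*$ be the nonrandomized solution from Theorem 1. For a nonrandomized rule $t$, define
$$
\mathcal E(t)=\frac1{c_1}\int\big|(\widehat G-G)(t(x),x)-(\widehat G-G)(t^*(x),x)\big|\,d\mu+\int\zeta\,|t-t^*|\,d\mu.
$$

**Lemma 2.** *There is a random variable $Z\ge0$ with $\mathbf EZ\le C\delta$ such that, on $\Omega$,*
$$
\mathcal E(t)\le R(t)/2+Z
$$
*simultaneously for all nonrandomized rules with $A(t)<\infty$.*

*Proof.* For a number $t\ge0$ and a point $x$, put
$$
\begin{aligned}
\Delta(t,x)&=\{t-t^*(x)\}f_0(x)-\lambda\{G(t,x)-G(t^*(x),x)\},\\
q(t,x)&=|G(t,x)-G(t^*(x),x)|,\\
v(t,x)&=q(t,x)+|t-t^*(x)|.
\end{aligned}
$$
Then $\Delta\ge0$, $q\le L$, and
$$
|t-t^*(x)|\le L\{\lambda q(t,x)+\Delta(t,x)\}.\tag{12}
$$
Along a rule, $\int\Delta\,d\mu=R(t)$ and $\int q\,d\mu=s_++s_-$. By (4) and Condition 2, $s_++s_-\le2LR(t)^\alpha$. Therefore
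$$
\int v(t(x),x)\,d\mu\le C\{R(t)^\alpha+R(t)\}.\tag{13}
$$

Fix $x$, and let $\Lambda_t=(t\wedge t^*(x),\,t\vee t^*(x)]$. For every $x'$ in the cell of $x$,
$$
G(\Lambda_t,x')\le C\{v(t,x)+\delta^\alpha\}.\tag{14}
$$
Indeed, if $\alpha\beta\le1$, the left side is at most $q(t,x)+Ch^{\min(\beta,1)}$, and $h^{\min(\beta,1)}\le h^{\alpha\beta}\le\delta^\alpha$. If $\alpha\beta>1$, it is at most $L|t-t^*(x)|$ by Condition 1.

Let $u_j=2^j\delta^\alpha$ and
$$
T(u_j)=\sup\{|\nu_x(t)-\nu_x(t^*(x))|:v(t,x)\le u_j\},\qquad j\ge0.
$$
The intervals $\Lambda_t$ are nested on each side of $t^*(x)$. By (14), their union over $v(t,x)\le u_j$ has mass at most $Cu_j$ throughout the cell. Since $u_j\ge1/N$, Lemma 1 gives $\mathbf ET(u_j)^4\le C(u_j/N)^2$.

Splitting into the ranges $v\le u_0$ and $u_{j-1}<v\le u_j$, we obtain
$$
Z_1(x):=\sup_{t\ge0}\{|\nu_x(t)-\nu_x(t^*(x))|-\tau v(t,x)\}\le T(u_0)+\sum_{j\ge1}\frac{T(u_j)^4}{(\tau u_{j-1})^3}.
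$$
Here we used $(T-z)_+\le T^4/z^3$ for $T\ge0$ and $z>0$. Thus $Z_1\ge0$ and
$$
\mathbf EZ_1(x)\le C(u_0/N)^{1/2}+\frac{C}{N^2\tau^3u_0}\le C\delta.\tag{15}
$$

For the second term of $\mathcal E$, use (12) and $\zeta\le\tau+\zeta^2/\tau$. On $\Omega$,
$$
\zeta\,|t-t^*|\le\Delta/4+C(\tau v+\zeta^2/\tau).
$$
Combining this with (9), (13) and the definition of $Z_1$ gives
$$
\mathcal E(t)\le R(t)/4+C\tau\{R(t)^\alpha+R(t)\}+C\int(Z_1+\delta+\zeta^2/\tau)\,d\mu.
$$
For large $n$ we have $C\tau\le1/8$. Young's inequality gives $C\tau R(t)^\alpha\le R(t)/8+C'\delta$, since $\tau^{1/(1-\alpha)}=\delta$. The last integral does not depend on the rule, and its expectation is at most $C\delta$ by (9) and (15). ∎

### B.4 The excess duration

We compare $\widehat t$ with the best rule having the same escape probability. Ohn (2026) makes a similar comparison for highest-density sets.

Work on $\Omega$. By Theorem 1 there is a nonrandomized rule $t'$ with $e(t')=B$ and $A(t')=V(B)$. For each $x$, the value $\widehat t(x)$ maximizes $\widehat G(t,x)-\widehat c\,t\widehat f_0(x)$. Hence
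$$
\int(\widehat t-t')\widehat f_0\,d\mu\le\frac1{\widehat c}\int\{\widehat G(\widehat t(x),x)-\widehat G(t'(x),x)\}\,d\mu.
$$
By (11) the two rules have equal escape probabilities, so $\widehat G$ may be replaced by $\widehat G-G$ on the right. Using $\widehat c\ge c_1$ and Lemma 2,
$$
R(\widehat t)-R(t')=A(\widehat t)-A(t')\le\mathcal E(\widehat t)+\mathcal E(t')\le\tfrac12R(\widehat t)+\tfrac12R(t')+2Z.
$$
Now $R(t')=D(B-\epsilon)$ and $B\ge\epsilon/2$. Condition 2 therefore gives
$$
R(\widehat t)\le3L|B-\epsilon|^\rho+4Z\qquad\text{on }\Omega.
$$

On $\Omega$ we have $A(\widehat t)-V(\epsilon)=R(\widehat t)+\lambda(\epsilon-B)$. In all cases $\widehat t\le Y_{\max}$, and $\mathbf EY_{\max}^2\le2nL$. By (8), (10) and the Cauchy–Schwarz inequality,
$$
\begin{aligned}
\mathbf EA(\widehat t)-V(\epsilon)&\le3L\,\mathbf E|B-\epsilon|^\rho+4\,\mathbf EZ+\lambda\{n^{-1}+\mathbf P(\Omega^c)\}+\{2nL\,\mathbf P(\Omega^c)\}^{1/2}\\
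&\le C(\delta+n^{-\rho/2}).
\end{aligned}
$$
This proves (b). ∎

## Appendix C. Proof of Theorem 3(c)

If $\mathbf E\,e(\widetilde t)\le\epsilon$, then $\mathbf EA(\widetilde t)-V(\epsilon)\ge\mathbf ER(\widetilde t)$. It is therefore enough to bound $\mathbf ER(\widetilde t)$ from below for an arbitrary procedure. Any randomization is treated as part of the data. In this appendix, $a$ and $C$ denote positive constants that do not depend on $n$ or $L$.

We use the methods of Assouad and Le Cam (Tsybakov, 2009, Chapter 2), through the following fact. If two laws of one observation have squared Hellinger distance at most $C/n$, their $2n$-fold products $P$ and $P'$ satisfy, for large $n$,
$$
\int\min(dP,dP')\ge\tfrac12\{1-C/(2n)\}^{4n}\ge a.\tag{16}
$$
Throughout we take $f_0=f_1=1/K$, so the uninfected sample carries no information.

### C.1 A family of distributions

Put $p_0=\epsilon(1-\epsilon)/20$ and $b_0=p_0/12$. Suppose that for each $x$ we are given a strictly decreasing, absolutely continuous function $p(\cdot\mid x):[1,3]\to[p_0/2,3p_0/2]$ with these properties.

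1. $|p(y\mid x)-p(y'\mid x)|\le C|y-y'|^{\rho-1}$.
2. If $\alpha>0$, then $-p'(y\mid x)\ge b_0|y-2|^{1/\alpha-2}$ almost everywhere.
3. There is a constant $c_0$ such that $p(t^*(x)\mid x)=c_0$ for some $t^*(x)\in[3/2,5/2]$.

Extend $p$ continuously to a density $f_1(\cdot\mid x)$ as follows. On $(3,\infty)$ use $p(3\mid x)\exp\{-(y-3)p(3\mid x)/\kappa\}$, which has mass $\kappa$, where
$$
\kappa=\epsilon-\mathbb E_1\int_{t^*(X)}^3p(y\mid X)\,dy\in[\epsilon-3p_0,\epsilon].
$$
On $(0,1)$ use the linear function that supplies the remaining mass. That mass is at least $1-\epsilon-3p_0>p(1\mid x)$, so this piece is strictly decreasing.

The resulting density is positive, continuous, strictly decreasing and at most 2, and its second moment is at most $C$. Also $M_{c_0}(x)=\{t^*(x)\}$ and $e(t^*)=\epsilon$. Hence $t^*$ is optimal, and
$$
R(t)=\mathbb E_0\Gamma(t(X),X),\qquad\Gamma(t,x)=\frac1{c_0}\int_{t^*(x)}^t\{c_0-f_1(y\mid x)\}\,dy.
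$$
The function $\Gamma(\cdot,x)$ is convex, with minimum zero at $t^*(x)$.

We verify the first inequality of Condition 2, which is trivial if $\alpha=0$. For $\alpha>0$ and $t\in[1,3]$, property 2 gives
$$
\Gamma(t,x)=\frac1{c_0}\int_{t^*(x)}^t(t-y)\{-p'(y\mid x)\}\,dy\ge a|t-t^*(x)|^{1/\alpha}.
$$
To see the last step, write $l=|t-t^*(x)|$. On at least a quarter of the range of integration, both $|t-y|\ge l/2$ and $|y-2|\ge l/8$. For $t\notin[1,3]$, convexity gives $\Gamma(t,x)\ge a$. In both cases,
$$
\Gamma(t,x)\ge a|F_1(t\mid x)-F_1(t^*(x)\mid x)|^{1/\alpha}.
$$
Jensen's inequality yields $R(t)\ge a|e(t)-\epsilon|^{1/\alpha}$. Applying this to an optimal rule at level $\epsilon+s$ gives $D(s)\ge a|s|^{1/\alpha}$. The endpoint values of $s$ follow by convexity.

For the second inequality, consider the rules $t^*+z$ with $|z|\le1/2$. Property 1 gives $R(t^*+z)\le C|z|^\rho$. Their escape probability is continuous and decreasing in $z$, and differs from $\epsilon$ by at least $p_0|z|/2$. Hence $D(s)\le C|s|^\rho$ for $|s|\le p_0/4$. For the remaining $s\ge-\epsilon/2$, use $D(s)\le V(\epsilon/2)+\lambda\le C$. Thus Condition 2 holds for large $L$.

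Conditions (W1) and (W2) hold as well. In both constructions below, the density on $(0,1)$ does not depend on $x$. Then $t^{\rm W}_{c^*}=0$, and the restriction $\epsilon\le e(t^{\rm W}_{c^*})$ is satisfied.

### C.2 The first term

Choose a smooth even function $\psi$ supported in $(-1,1)$, with $\int\psi=0$, $\psi(0)>0$ and $|\psi'|\le1/2$. Choose a smooth function $\phi$ supported in $(0,1)^d$, with $\max|\phi|=1$, that changes sign when its first coordinate is reflected about $1/2$. Let $\phi_Q$ be its copy rescaled to the cell $Q$. For signs $\sigma=(\sigma_Q)$, put $\phi_\sigma=\sum_Q\sigma_Q\phi_Q$.

Let $\omega=\delta^\alpha/2$ and $z=(y-2)/\omega$. Define
$$
p_\sigma(y\mid x)=p_0-b_0\chi(y-2)-b_0\frac\delta\omega\{z-\phi_\sigma(x)\psi(z)\},
$$
where $\chi(u)={\rm sgn}(u)|u|^{1/\alpha-1}$ if $\alpha>0$, and $\chi=0$ if $\alpha=0$. Since $\delta/\omega^2\le4$, we have $|p_\sigma-p_0|\le6b_0=p_0/2$. Moreover,
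$$
-p_\sigma'(y\mid x)=b_0\chi'(y-2)+b_0\frac{\delta}{\omega^2}\{1-\phi_\sigma(x)\psi'(z)\}.
$$
It follows that properties 1–3 hold, with $c_0=p_0$ and $|t^*(x)-2|<\omega$.

The law of $\phi_\sigma(X)$ does not depend on $\sigma$, so neither does $\kappa$. The endpoint values and the integral of $p_\sigma(\cdot\mid x)$ depend on neither $x$ nor $\sigma$. Hence all the extended densities agree outside $[1,3]$. The part of $G(t,x)$ that depends on $x$ is
$$
K^{-1}b_0\,\delta\,\phi_\sigma(x)\int_{-\infty}^{(t-2)/\omega}\psi.
$$
Its Hölder norm is at most $C\delta h^{-\beta}\le C$. So Condition 1 holds for large $L$.

Suppose $\phi_\sigma(x)\ge1/2$. Then $p_\sigma(2\mid x)-p_0\ge a\delta/\omega$, while $|p_\sigma'|\le C\delta/\omega^2$ on $[2-\omega,2+\omega]$. Bounding the area under $p_\sigma-p_0$ on $[2,t^*(x)]$ from below by a triangle gives
$$
\Gamma_\sigma(t,x)\ge\Gamma_\sigma(2,x)\ge a\delta\qquad(t\le2).
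$$
If $\phi_\sigma(x)\le-1/2$, the same bound holds for $t\ge2$.

Now let $\sigma$ and $\sigma'$ differ only at $Q$. On a fixed fraction of $Q$,
$$
\Gamma_\sigma(t,x)+\Gamma_{\sigma'}(t,x)\ge a\delta\qquad\text{for all }t\ge0.
$$
The squared Hellinger distance between the two laws of $(X,Y)$ is at most $Ch^d\delta^2/\omega\le C/n$. By (16), the contributions of $Q$ to the two risks sum to at least $a\delta h^d$. Averaging over $\sigma$ and summing over the $Kh^{-d}$ cells gives
$$
\max_\sigma\mathbf E_\sigma R_\sigma(\widetilde t)\ge a\delta.\tag{17}
$$

### C.3 The second term

Now let $\omega=n^{-1/2}/2$ and $z=(y-2)/\omega$. Take, independently of $x$,
$$
p(y)=p_0-b_0(y-2)-b_0\,\omega^{\rho-1}\max\{-1,\min(1,z)\}.
$$
Property 1 holds because $\omega^{\rho-1}\min(2,u/\omega)\le2u^{\rho-1}$ for $u>0$. Property 2 holds because $-p'\ge b_0$.

Apply the extension of Section C.1 twice, with $t^*_\pm=2\pm\omega$ and $c_0=p(t^*_\pm)$. Both distributions lie in $\mathcal P$ for large $L$. Their values of $\kappa$ differ by at most $3p_0\omega$. Their linear pieces are therefore bounded below and differ by at most $C\omega$. Their exponential tails start at the same height, with rates that lie in a fixed compact subset of $(0,\infty)$ and differ by at most $C\omega$. Hence their squared Hellinger distance is at most $C\omega^2\le C/n$.

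On $[2-\omega,2+\omega]$ we have $-p'\ge b_0\omega^{\rho-2}$. Thus $\Gamma_+(t,x)\ge a\omega^\rho$ for $t\le2$, and $\Gamma_-(t,x)\ge a\omega^\rho$ for $t\ge2$. Every rule therefore satisfies $R_+(t)+R_-(t)\ge a\omega^\rho$. By (16),
$$
\max_\pm\mathbf E_\pm R_\pm(\widetilde t)\ge an^{-\rho/2}.
$$
Together with (17), this proves Theorem 3(c). ∎
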